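# A SHORT PROOF OF THE BALANCE CONDITIONS FOR SELECTING THE MOST PROBABLE BEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of selecting the most probable best, introduced by Kim, Kim, and Song (2021). Their main theorem says that a static allocation solves an approximate optimal computing budget allocation (OCBA) problem if and only if it satisfies three balance conditions. We work under their assumptions: finitely many equally likely input models, independent normal outputs with known variances, and unique optima. We prove the theorem with one chain of three inequalities, which is tight exactly when the three conditions hold. The proof uses no Lagrange multipliers, concavity of the rates, or reallocation argument, and it also yields the unique optimal allocation. In addition, we show by example that the exact large deviation rate printed in that paper is false in general. For deterministic sample sizes, we give a direct proof of the amended rate that appears in its journal version.

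## 1 INTRODUCTION

The design that looks best in a simulation study may change with the input model, and the input model is rarely known exactly. Kim et al. (2021) respond to this difficulty by selecting the *most probable best*, the solution that is optimal with the highest posterior probability. They bound the large deviation rate (LDR) of false selection from below and maximize the bound over static allocations. Their Theorem 2 characterizes the maximizers by three balance conditions. Both of their algorithms are built on this result, and we take it as their main theorem.

Earlier derivations of such conditions fall into two groups. The first views the allocation problem as a convex program and analyzes its Karush-Kuhn-Tucker (KKT) conditions. Glynn and Juneja (2004) do so for classical ranking and selection (R&S), Du et al. (2022) for contextual R&S, and Qin and You (2023) for general pure-exploration problems. Kim et al. (2021) name this route but omit the proof. Their journal version (Kim et al. 2024) also works through the KKT conditions. The second group equalizes the pairwise rates and then optimizes over a remaining scalar. Garivier and Kaufmann (2016, Theorem 5) treat a single selection problem in a one-parameter exponential family in this way. Barrier et al. (2022, Proposition 8) and Huang et al. (2026, Proposition 38) give explicit forms for normal outputs with a common variance.

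In this work, we use the variances of the sample means, multiplied by the objective value, as coordinates. The rate constraints then become linear, and the input models decouple. Necessity, sufficiency, and uniqueness all follow from one chain of inequalities. The assumptions are those of Kim et al. (2021), including unique optima and arbitrary positive variances.

Two ingredients have precedents. The reduction to a scalar belongs to the second group above. Using reciprocal sample sizes to linearize variance constraints is classical in survey sampling (Kokan and Khan 1967). Our contribution is to combine them, after scaling by the objective value, so that the balance conditions become equality cases.

Kim et al. (2021) also state an exact LDR as their Theorem 1. That statement cannot be proved as printed, and we give a counterexample. Kim et al. (2024, Theorem 1) state an amended formula, for which we include a direct proof under deterministic sample sizes. The balance conditions are unaffected.

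Sections 2 and 3 set up the model and the selection problem. Section 4 treats the exact LDR. Section 5 proves the main theorem by an argument that uses no result of Section 4. Section 6 compares the proof with earlier ones. Theorems and propositions are numbered to match Kim et al. (2021).

## 2 PRELIMINARIES

There are $k\ge2$ solutions and $B\ge1$ equally likely input parameters $\theta_1,\dots,\theta_B$. A replication of solution $i$ at $\theta_b$ has distribution $N(y_i(\theta_b),\lambda_i^2(\theta_b))$ with known $\lambda_i(\theta_b)>0$. All replications are independent.

An *allocation* $\boldsymbol\alpha=\{\alpha_i(\theta_b)\}$ is an array of nonnegative ratios that sum to one. Out of a budget of $n$, the pair $(i,\theta_b)$ receives a deterministic number $N_i^n(\theta_b)\ge1$ of replications, where $N_i^n(\theta_b)/n\to\alpha_i(\theta_b)$. Their sample mean is denoted by $\mu_{i,n}(\theta_b)$. We write $x^+=\max(x,0)$ and set $\min\emptyset=\infty$.

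## 3 PROBLEM FORMULATION

The conditional optimum at $\theta_b$ and the most probable best are

$$
i^b:=\arg\min_i y_i(\theta_b),\qquad i^*:=\arg\max_i\sum_{b=1}^B\mathbf 1\{i^b=i\}.
$$

As in Kim et al. (2021), each is assumed to be unique. Hence $i^*$ has a positive lead over every $i\ne i^*$:

$$
d_i:=\sum_{b=1}^B\mathbf 1\{i^b=i^*\}-\sum_{b=1}^B\mathbf 1\{i^b=i\}>0.
$$

The estimate $i_n^b:=\arg\min_i\mu_{i,n}(\theta_b)$ is almost surely unique. False selection, $FS$, is the event that some $i\neq i^*$ occurs at least as often as $i^*$ among $i_n^1,\dots,i_n^B$. For $i\neq i^b$, define the pairwise rate

$$
G_i(\theta_b):=\frac{(y_i(\theta_b)-y_{i^b}(\theta_b))^2}{2\left(\lambda_i^2(\theta_b)/\alpha_i(\theta_b)+\lambda_{i^b}^2(\theta_b)/\alpha_{i^b}(\theta_b)\right)},\tag{1}
$$

which is understood to be zero if either ratio is zero.

## 4 EXACT RATE OF FALSE SELECTION

A possible value $(j_1,\dots,j_B)$ of $(i_n^1,\dots,i_n^B)$ is determined by its set of errors, $I=\{(j_b,\theta_b):j_b\ne i^b\}$. For $i\ne i^*$, let $\mathscr A_i$ collect the error sets of those vectors in which $i$ occurs at least as often as $i^*$. Theorem 1 of Kim et al. (2021) asserts that the LDR of false selection equals

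$$
\min_{i\ne i^*}\ \min_{I\in\mathscr A_i}\ \sum_{(j,\theta_b)\in I}G_j(\theta_b).\tag{2}
$$

However, $G_j(\theta_b)$ is the rate at which $j$ beats $i^b$, whereas $i_n^b=j$ requires $j$ to beat every other solution. Following Kim et al. (2024), define

$$
g_{j,b}(x):=\frac{\alpha_j(\theta_b)}{2\lambda_j^2(\theta_b)}\left[(y_j(\theta_b)-x)^+\right]^2+\sum_{l\ne j}\frac{\alpha_l(\theta_b)}{2\lambda_l^2(\theta_b)}\left[(x-y_l(\theta_b))^+\right]^2,\qquad \widetilde G_j(\theta_b):=\min_{x\in\mathbb R}g_{j,b}(x).
$$

The minimum is attained in $[y_{i^b}(\theta_b),y_j(\theta_b)]$, because $g_{j,b}$ is nonincreasing to the left of this interval and nondecreasing to its right. We have $\widetilde G_{i^b}(\theta_b)=0$. For $j\ne i^b$, minimizing only the terms of $j$ and $i^b$ gives (1), so $\widetilde G_j(\theta_b)\ge G_j(\theta_b)$.

**Theorem 1** (Kim et al. 2024) Under the assumptions of Sections 2 and 3, every allocation $\boldsymbol\alpha$ satisfies

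$$
\lim_{n\to\infty}-\frac1n\log \mathrm P(FS)=\min_{i\ne i^*}\ \min_{I\in\mathscr A_i}\ \sum_{(j,\theta_b)\in I}\widetilde G_j(\theta_b).\tag{3}
$$

*Proof.* Fix $j$ and $b$, and suppress $\theta_b$. Let $g_n$ be $g_{j,b}$ with each $\alpha_l$ replaced by $N_l^n/n$, and let $r_n:=\min_x g_n(x)$. Since $g_n\to g_{j,b}$ uniformly on $[y_{i^b},y_j]$, we have $r_n\to\widetilde G_j$. The variables $Z_l:=\sqrt{N_l^n}\,(\mu_{l,n}-y_l)/\lambda_l$ are independent standard normals.

If $i_n^b=j$, then $\mu_{j,n}\le\mu_{l,n}$ for all $l$, and so $nr_n\le ng_n(\mu_{j,n})\le\frac12\sum_lZ_l^2$. For $0<\varepsilon<1$, Markov's inequality and $\mathrm E[e^{(1-\varepsilon)Z_l^2/2}]=\varepsilon^{-1/2}$ give

$$
\mathrm P(i_n^b=j)\le\varepsilon^{-k/2}e^{-(1-\varepsilon)nr_n}.
$$

For the reverse bound, let $x$ minimize $g_{j,b}$. Put $u_j:=\sqrt{N_j^n}\,(y_j-x)^+/\lambda_j$, and put $u_l:=\sqrt{N_l^n}\,(x-y_l)^+/\lambda_l$ for $l\ne j$. If $Z_j<-u_j$ and $Z_l>u_l$ for all $l\neq j$, then $\mu_{j,n}<x<\mu_{l,n}$ for all $l\ne j$. The standard normal density $\phi$ satisfies $\int_u^\infty\phi\ge\phi(u+1)$ for $u\ge0$. Hence

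$$
\mathrm P(i_n^b=j)\ge\prod_{l=1}^k\phi(u_l+1)=e^{-ng_n(x)-O(\sqrt n)}.
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $-\frac1n\log\mathrm P(i_n^b=j)\to\widetilde G_j$.

By independence, these rates add over $b$. Finally, $FS$ is a finite union of events $\{i_n^b=j_b\text{ for all }b\}$, so its rate is the smallest of theirs. ∎

To see that (2) and (3) can differ, take $k=3$, $B=4$, and $\alpha_i(\theta_b)=\lambda_i^2(\theta_b)=1/12$ for all pairs, with the means in Table 1. Then $i^*=1$, and $G_j(\theta_b)=y_j(\theta_b)^2/4$ for $j=2,3$.

Table 1: Means $y_i(\theta_b)$ for which (2) is not the LDR.

| | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ |
|---|---|---|---|---|
| $i=1$ | 0 | 0 | 0 | 0 |
| $i=2$ | 1 | 5 | 6 | 6 |
| $i=3$ | 5 | 1 | 7 | 7 |

An error at $\theta_3$ or $\theta_4$ costs at least 9 in both formulas. Without such an error, false selection occurs exactly when the same rival wins at both $\theta_1$ and $\theta_2$. Thus (2) equals $1/4+25/4=13/2$. In (3), the solution with mean 1 still costs $1/4$, but the one with mean 5 costs

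$$
\min_x\tfrac12\left\{(5-x)^2+x^2+[(x-1)^+]^2\right\}=7,
$$

attained at $x=2$. The LDR is therefore $29/4>13/2$. Breaking ties in the final selection can only shrink the false selection event, so no tie-breaking rule restores (2).

## 5 SOLUTION TO THE APPROXIMATE OCBA FORMULATION

Let $\Xi_b:=\{j: j\ne i^*,\ j\ne i^b\}$ and $\Xi:=\{(j,\theta_b):j\in\Xi_b\}$. The set $\Xi$ is nonempty because $i^b=i^*$ for some $b$. For $i\ne i^*$ and $(j,\theta_b)\in\Xi$, put

$$
\ell_i(j,\theta_b):=\mathbf 1\{j=i\}+\mathbf 1\{i^b=i^*\}.
$$

The level sets of $\ell_i$ are the sets $V_{i,0},V_{i,1},V_{i,2}$ in Table 1 of Kim et al. (2021). Their approximate OCBA problem is to maximize, over all allocations,

$$
F(\boldsymbol\alpha):=\min_{i\ne i^*}\underline{LDR}_{i,i^*},\qquad\text{where}\quad \underline{LDR}_{i,i^*}:=\min_{(j,\theta_b)\in\Xi:\ \ell_i(j,\theta_b)>0}\frac{d_i\,G_j(\theta_b)}{\ell_i(j,\theta_b)}.\tag{4}
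$$

The next proposition confirms that their lower bound holds for the amended rate. It motivates (4) but is not needed to solve it.

**Proposition 1** For every allocation $\boldsymbol\alpha$, the rate (3) is at least $F(\boldsymbol\alpha)$.

*Proof.* An error $(j,\theta_b)\in\Xi$ reduces the lead of $i^*$ over $i$ by at most $\ell_i(j,\theta_b)$, and an error with $j=i^*$ does not reduce it. Every $I\in\mathscr A_i$ therefore has $\sum_{I\cap\Xi}\ell_i(j,\theta_b)\ge d_i$. Now sum $\widetilde G_j(\theta_b)\ge G_j(\theta_b)\ge \ell_i(j,\theta_b)F(\boldsymbol\alpha)/d_i$ over $I\cap\Xi$. ∎

We turn to the main theorem. For $(i,\theta_b)\in\Xi$, the balance weight is

$$
W_i(\theta_b):=\begin{cases}\min\left(\min_{j\ne i^*}d_j,\ d_i/2\right),&\text{if } i^b=i^*,\\ d_i,&\text{if } i^b\ne i^*.\end{cases}
$$

**Theorem 2** (Balance conditions; Kim et al. 2021) Suppose that all variances are positive and that $i^*$ and each $i^b$ are unique. An allocation $\boldsymbol\alpha$ maximizes (4) if and only if the following hold.

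- (a) $\alpha_{i^*}(\theta_b)=0$ whenever $i^b\ne i^*$.
- (b) (Pairwise balance) $W_i(\theta_b)G_i(\theta_b)$ has the same value for all $(i,\theta_b)\in\Xi$.
- (c) (Global balance) $\dfrac{\alpha_{i^b}^2(\theta_b)}{\lambda_{i^b}^2(\theta_b)}=\displaystyle\sum_{i\ne i^b}\frac{\alpha_i^2(\theta_b)}{\lambda_i^2(\theta_b)}$ for every $b$.

*Proof.* If $i^b\ne i^*$, then $G_j(\theta_b)$ enters (4) only with coefficient $d_j$. If $i^b=i^*$, it enters with coefficient $d_j/2$ and with coefficients $d_i$ for $i\notin\{j,i^*\}$. In both cases the smallest coefficient is $W_j(\theta_b)$, so

$$
F(\boldsymbol\alpha)=\min_{(i,\theta_b)\in\Xi}W_i(\theta_b)G_i(\theta_b).\tag{5}
$$

Assume for now that $k\ge3$, so that no $\Xi_b$ is empty. Put $c_{ib}:=\frac12W_i(\theta_b)(y_i(\theta_b)-y_{i^b}(\theta_b))^2>0$ for $i\in\Xi_b$, and define

$$
h_b(t):=\frac{\lambda_{i^b}^2(\theta_b)}{t}+\sum_{i\in\Xi_b}\frac{\lambda_i^2(\theta_b)}{c_{ib}-t},\qquad 0<t<\min_{i\in\Xi_b}c_{ib}.
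$$

This function is strictly convex and tends to infinity at both ends of its domain. It thus has a unique minimizer $\tau_b$, which is the only zero of $h_b'$. Let $H:=\sum_bh_b(\tau_b)$. The ratios

$$
\alpha_{i^b}(\theta_b)=\frac{\lambda_{i^b}^2(\theta_b)}{H\tau_b},\qquad \alpha_i(\theta_b)=\frac{\lambda_i^2(\theta_b)}{H(c_{ib}-\tau_b)}\quad(i\in\Xi_b),\tag{6}
$$

with all others zero, sum to one and make every term of (5) equal to $1/H$. So the value $1/H>0$ is attained.

Now take any allocation with $z:=F(\boldsymbol\alpha)>0$. All ratios appearing in (5) are then positive, and we may define the scaled variances

$$
t_b:=\frac{z\lambda_{i^b}^2(\theta_b)}{\alpha_{i^b}(\theta_b)},\qquad v_{ib}:=\frac{z\lambda_i^2(\theta_b)}{\alpha_i(\theta_b)}\quad(i\in\Xi_b).
$$

By (1), the inequality $W_i(\theta_b)G_i(\theta_b)\ge z$ reads $v_{ib}\le c_{ib}-t_b$, with the same equality case. In particular, $t_b$ lies in the domain of $h_b$. Dividing $1=\sum_{i,b}\alpha_i(\theta_b)$ by $z$ gives

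$$
\frac1z\ \ge\ \sum_b\left(\frac{\lambda_{i^b}^2(\theta_b)}{t_b}+\sum_{i\in\Xi_b}\frac{\lambda_i^2(\theta_b)}{v_{ib}}\right)\ \ge\ \sum_bh_b(t_b)\ \ge\ H.\tag{7}
$$

The first inequality discards the ratios $\alpha_{i^*}(\theta_b)$ with $i^b\ne i^*$, so it is tight if and only if (a) holds. The second is tight if and only if every term of (5) equals $z$, which is (b). The third is tight if and only if $h_b'(t_b)=0$ for all $b$. Given (a) and (b), this is (c), because then

$$
z^2h_b'(t_b)=\sum_{i\in\Xi_b}\frac{z^2\lambda_i^2(\theta_b)}{v_{ib}^2}-\frac{z^2\lambda_{i^b}^2(\theta_b)}{t_b^2}=\sum_{i\ne i^b}\frac{\alpha_i^2(\theta_b)}{\lambda_i^2(\theta_b)}-\frac{\alpha_{i^b}^2(\theta_b)}{\lambda_{i^b}^2(\theta_b)}.
$$

Thus $\max F=1/H$, and an allocation with $F>0$ is optimal if and only if (a)–(c) hold.

Two degenerate cases remain. An allocation with $F=0$ is not optimal, and it cannot satisfy (a)–(c). Indeed, at any $\theta_b$ that receives a positive ratio, (c) gives $\alpha_{i^b}(\theta_b)>0$ and $\alpha_i(\theta_b)>0$ for some $i\ne i^b$. Then (a) gives $i\in\Xi_b$, and (b) gives $F=W_i(\theta_b)G_i(\theta_b)>0$.

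If $k=2$, then $\Xi_b$ is empty exactly when $i^b\ne i^*$. Omit these $b$ from $H$, (6), and (7). The first inequality in (7) is then tight if and only if both ratios vanish at each omitted $\theta_b$. This is what (a) and (c) say at such $b$, and the rest of the argument is unchanged. ∎

Equality in (7) forces $z=1/H$, $t_b=\tau_b$, and $v_{ib}=c_{ib}-\tau_b$, with all remaining ratios zero. We have therefore also proved the following.

**Corollary 1** Under the assumptions of Theorem 2, allocation (6) is the only maximizer of (4), and the optimal value is $1/H$.

In words, $h_b(\tau_b)$ is the smallest budget that raises every weighted rate at $\theta_b$ to at least one. The optimal allocation gives $\theta_b$ a share proportional to this cost.

## 6 COMPARISON WITH EARLIER PROOFS

A complete KKT proof of Theorem 2 first establishes that (1) is concave and that the KKT conditions apply. It introduces a multiplier for each rate constraint and handles the ratios on the boundary of the simplex. For necessity, it shows that the rate multipliers are positive and eliminates them. For sufficiency, it must reconstruct them from (a)–(c) or prove that these conditions have only one solution. Chain (7) replaces all of these steps. This comparison concerns the route described in the main texts of Kim et al. (2021, 2024); we have not consulted the electronic companion of the latter.

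The scalar reduction of Garivier and Kaufmann (2016) is the closest to ours. When $B=1$ and the variances are equal, $h_1'(t)=0$ is the equation of Barrier et al. (2022, Proposition 8) with their variable $r$ equal to $1/(4t)$. The earlier route needs a preliminary argument that the pairwise rates may be taken equal, after which it inverts the rates and optimizes a normalized ratio. Applying it to (4) also requires dividing the budget among the $B$ parameters. In (7), equal rates are just an equality case, the function to be minimized is a sum of reciprocals, and the parameters separate with no further work. This economy relies on the normal form of (1), and we make no claim for the other distributions that Glynn and Juneja (2004) and Garivier and Kaufmann (2016) cover.

After (5), our proof uses only that the weights are positive constants. It therefore characterizes the maximizer of (5) for any such weights, including those that Kim et al. (2024) define for unequally likely input parameters.

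## REFERENCES

Barrier, A., A. Garivier, and T. Kocák. 2022. "A non-asymptotic approach to best-arm identification for Gaussian bandits". https://arxiv.org/abs/2105.12978.

Du, J., S. Gao, and C.-H. Chen. 2022. "A contextual ranking and selection method for personalized medicine". https://arxiv.org/abs/2206.12640.

Garivier, A., and E. Kaufmann. 2016. "Optimal best arm identification with fixed confidence". In *Proceedings of the 29th Conference on Learning Theory*, 998–1027. PMLR.

Glynn, P., and S. Juneja. 2004. "A large deviations perspective on ordinal optimization". In *Proceedings of the 2004 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Huang, Y., Y. Hou, and V. Y. F. Tan. 2026. "Bayesian fixed-confidence best-arm identification with abstention". https://arxiv.org/abs/2610.30384.

Kim, K.-K., T. Kim, and E. Song. 2021. "Selection of the most probable best under input uncertainty". In *Proceedings of the 2021 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

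Kim, T., K.-K. Kim, and E. Song. 2024. "Selection of the most probable best". *Operations Research*. https://doi.org/10.1287/opre.2022.0343. Numbering follows https://arxiv.org/abs/2207.07533.

Kokan, A. R., and S. Khan. 1967. "Optimum allocation in multivariate surveys: An analytical solution". *Journal of the Royal Statistical Society, Series B* 29(1):115–125.

Qin, C., and W. You. 2023. "Dual-directed algorithm design for efficient pure exploration". https://arxiv.org/abs/2310.19319.
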